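# The GAP Safe sphere from one gradient step

Claude

*Autonomous unpublished manuscript*

**Abstract**

GAP Safe screening rests on a theorem of Ndiaye, Fercoq, Gramfort and Salmon: for a smooth convex loss with an $\ell_1$ or $\ell_1/\ell_2$ penalty, the duality gap controls the distance from any dual feasible point to the dual solution. The proofs we know of go through the strong convexity of the conjugate of the loss. We show that this detour can be dropped. Inserting one gradient step into the proof of weak duality gives the bound, with the same constant and under the same assumptions. Two one-dimensional derivatives then identify the dual solution. No theorem on conjugates, subdifferentials or duality is invoked.

## 1 Introduction

Solvers for sparse regression run faster when they are told which coefficients vanish at the optimum. The *safe rules* of [3] certify this by enclosing the dual solution in a simple region, and the *dynamic rules* of [2] update the region during the optimization. The *GAP Safe rules*, proposed for the Lasso in [4] and for general smooth losses in [6], use a ball whose radius is computed from the duality gap. The main theorem of [6] (Theorem 3 there) states that this ball contains the dual solution. Our aim is to simplify its proof.

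The original argument [6, 7] quotes the theorem that a smooth convex function has a strongly convex conjugate, and then writes a first order optimality condition for the dual problem. A second quoted theorem links the dual solution to the primal one. Yamada and Yamada [12] combine strong convexity of the conjugate with Fenchel–Rockafellar duality and the inversion of subdifferentials. Herzet, Elvira and Dang [5] recover a variant of the test without a safe region, again when the conjugate is strongly convex.

The work closest to ours is that of Tran, Elvira, Dang and Herzet [11]. They obtain a smaller ball, for general convex penalties, by applying a *refined Fenchel–Young inequality* twice (see also [9, Lemma 5] for such inequalities). Our inequality (5) below is that same inequality, and we claim no novelty for it. In [11] it is derived from strong convexity and subdifferential inversion, and is used together with Fenchel–Rockafellar duality. We reach it instead by taking a gradient step on a linearly tilted function, a textbook device [10, proof of Theorem 2.1.5], and we need it only once.

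The earlier proofs are short once the theorems they quote are granted. Our contribution is a proof of comparable length that grants none of them:

- the radius comes from a single chain of three inequalities,
- the dual objective is never differentiated, and its concavity is never used,
- existence and uniqueness of the dual solution, strong duality and the primal/dual link are proved along the way,
- the screening test is seen to be safe even for non-convex losses.

Section 2 contains the whole proof. Section 3 describes what it gives for the usual models. The supplementary material treats convergence of the rule and a degenerate case.

## 2 GAP Safe rules from one gradient step

### 2.1 Model and notations

The setting is that of [6]. Write $[d]=\{1,\dots,d\}$. Matrices carry the Frobenius norm $\|\cdot\|_2$ and its inner product. The design $X\in\mathbb R^{n\times p}$ has columns $x^{(1)},\dots,x^{(p)}$. For $i\in[n]$, the loss $f_i:\mathbb R^{1\times q}\to\mathbb R$ is convex and its gradient is $1/\gamma$-Lipschitz, where $\gamma>0$. For $Z\in\mathbb R^{n\times q}$ and $B\in\mathbb R^{p\times q}$, put

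$$L(Z)=\sum_{i=1}^n f_i(Z_{i,:}),\qquad G=\nabla L,\qquad \Omega(B)=\sum_{j=1}^p\|B_{j,:}\|_2 .$$

Summing squares over the rows shows that $G$ is $1/\gamma$-Lipschitz. Given $\lambda>0$, the primal problem is

$$\widehat B\in\underset{B\in\mathbb R^{p\times q}}{\arg\min}\ P_\lambda(B),\qquad P_\lambda(B)=L(XB)+\lambda\Omega(B).\tag{1}$$

With $f_i^*(u)=\sup_z\,\langle z,u\rangle-f_i(z)$, the dual problem is to maximize

$$D_\lambda(\Theta)=-\sum_{i=1}^n f_i^*(-\lambda\Theta_{i,:})\quad\text{over}\quad\Delta_X=\Big\{\Theta\in\mathbb R^{n\times q}:\max_{j\in[p]}\|x^{(j)\top}\Theta\|_2\le1\Big\}.\tag{2}$$

The value $D_\lambda(\Theta)=-\infty$ is allowed. No relation between (1) and (2) is assumed.

**Remark 1.** As in [6, 11, 12], Problem (1) is taken to have a solution, not necessarily unique. This is automatic when the losses are bounded below. Section A.2 shows that the bound remains true without this convention.

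### 2.2 Basic properties

We first rewrite the two definitions in (2). Introduce the tilted loss $L_\Theta(Z)=L(Z)+\lambda\langle\Theta,Z\rangle$. The definition of $f_i^*$, read row by row, says that

$$D_\lambda(\Theta)=\inf_Z L_\Theta(Z).\tag{3}$$

Next, since $\langle\Theta,XB\rangle=\sum_j\langle x^{(j)\top}\Theta,B_{j,:}\rangle$,

$$\Theta\in\Delta_X\iff\langle\Theta,XB\rangle\le\Omega(B)\ \text{ for all }B.\tag{4}$$

The direct implication is the Cauchy–Schwarz inequality. For the converse, take $B_{j,:}=x^{(j)\top}\Theta$ and all other rows zero. Together, (3) and (4) give weak duality: $D_\lambda(\Theta)\le L_\Theta(XB)\le P_\lambda(B)$ for $\Theta\in\Delta_X$.

### 2.3 The GAP Safe sphere

Fix a solution $\widehat B$ of (1) and *define*

$$\widehat Z=X\widehat B,\qquad\widehat\Theta=-G(\widehat Z)/\lambda .$$

We first bound the distance to $\widehat\Theta$, and then check that this point solves (2).

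**Finding the radius:** Take any $Z$ and $\Theta$, and let $W=\nabla L_\Theta(Z)=G(Z)+\lambda\Theta$. Since $\nabla L_\Theta$ is $1/\gamma$-Lipschitz, for $t\ge0$ we have

$$\frac{d}{dt}L_\Theta(Z-tW)=-\langle\nabla L_\Theta(Z-tW),W\rangle\le-\Big(1-\frac t\gamma\Big)\|W\|_2^2 .$$

Integrating over $[0,\gamma]$, the step from $Z$ to $Z-\gamma W$ lowers $L_\Theta$ by at least $\frac\gamma2\|W\|_2^2$. By (3), it cannot go below $D_\lambda(\Theta)$. Hence

$$D_\lambda(\Theta)+\frac\gamma2\|G(Z)+\lambda\Theta\|_2^2\le L_\Theta(Z).\tag{5}$$

Now use (5) at $Z=\widehat Z$, then (4), then the minimality of $\widehat B$. For all $\Theta\in\Delta_X$ and all $B$,

$$\boxed{\;D_\lambda(\Theta)+\frac{\gamma\lambda^2}{2}\|\Theta-\widehat\Theta\|_2^2\ \le\ L_\Theta(\widehat Z)\ \le\ P_\lambda(\widehat B)\ \le\ P_\lambda(B).\;}\tag{6}$$

**Identifying the dual solution:** For any $B$ and $t\downarrow0$, the triangle inequality for $\Omega$ gives

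$$0\le P_\lambda(\widehat B+tB)-P_\lambda(\widehat B)\le t\lambda\big(\Omega(B)-\langle\widehat\Theta,XB\rangle\big)+o(t),$$

so $\widehat\Theta\in\Delta_X$ by (4). On $t>0$, the function $P_\lambda(t\widehat B)=L(t\widehat Z)+t\lambda\Omega(\widehat B)$ is minimal at $t=1$. Its derivative vanishes there, which reads $\langle\widehat\Theta,\widehat Z\rangle=\Omega(\widehat B)$. Finally, the convex function $L_{\widehat\Theta}$ has zero gradient at $\widehat Z$, so it is minimal at that point. Therefore

$$D_\lambda(\widehat\Theta)=L_{\widehat\Theta}(\widehat Z)=P_\lambda(\widehat B).\tag{7}$$

By (6), every other point of $\Delta_X$ has a strictly smaller dual value. Thus $\widehat\Theta$ is the unique dual solution, and the two ends of (6) give the theorem.

**Theorem 1** ([6, Theorem 3])**.** *Problem* (2) *has a unique solution $\widehat\Theta$, and*

$$\forall B\in\mathbb R^{p\times q},\ \forall\Theta\in\Delta_X,\qquad\|\widehat\Theta-\Theta\|_2\le\sqrt{\frac{2\big(P_\lambda(B)-D_\lambda(\Theta)\big)}{\gamma\lambda^2}}=:\hat r_\lambda(B,\Theta).\tag{8}$$

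*Moreover, $\widehat\Theta=-G(X\widehat B)/\lambda$ and $D_\lambda(\widehat\Theta)=P_\lambda(\widehat B)$ for every solution $\widehat B$ of* (1).

**Remark 2.** The identification step reproves the primal/dual link that [6] quotes in its Theorem 2. A reader who grants that link can stop at (6). Table 1 lists what each proof relies on.

| Proof | Source of the quadratic term | Treatment of the dual solution |
|---|---|---|
| [6, 7] | strong convexity of $f_i^*$ | first order condition with $\nabla D_\lambda$; primal/dual link quoted |
| [12] | strong convexity of $f_i^*$ | Fenchel–Rockafellar duality and subdifferential inversion |
| [11] | strong convexity of $f_i^*$ and subdifferential inversion | Fenchel–Rockafellar duality and its optimality conditions |
| Section 2.3 | one gradient step | two one-dimensional derivatives |

Table 1: Ingredients of the proofs of (8). In the first three rows, a conjugacy theorem is needed to pass from the smoothness of $f_i$ to the strong convexity of $f_i^*$.

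**Remark 3.** For the present penalty, the smaller ball of [11] costs one more line. Apply (5) to the pair $(XB,\widehat\Theta)$ and use (4) and (7) to get $\frac{\gamma\lambda^2}{2}\|\widehat\Theta+G(XB)/\lambda\|_2^2\le P_\lambda(B)-P_\lambda(\widehat B)$. Combining this with the first two inequalities of (6) yields

$$\|\widehat\Theta-\Theta\|_2^2+\|\widehat\Theta+G(XB)/\lambda\|_2^2\le\hat r_\lambda(B,\Theta)^2 .$$

By the parallelogram identity, this is the ball of [11, Theorem 4.1].

### 2.4 The screening rule

Suppose that $\widehat B_{j,:}\ne0$. Then $P_\lambda$ is differentiable at $\widehat B$ with respect to row $j$, and this partial gradient vanishes. Thus $x^{(j)\top}\widehat\Theta=\widehat B_{j,:}/\|\widehat B_{j,:}\|_2$ has norm one. On the other hand, for $\Theta\in\Delta_X$ with $D_\lambda(\Theta)$ finite, (6) gives $\|x^{(j)\top}\widehat\Theta\|_2\le\|x^{(j)\top}\Theta\|_2+\hat r_\lambda(B,\Theta)\|x^{(j)}\|_2$. We recover the GAP Safe test:

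$$\|x^{(j)\top}\Theta\|_2+\hat r_\lambda(B,\Theta)\,\|x^{(j)}\|_2<1\quad\Longrightarrow\quad\widehat B_{j,:}=0.\tag{9}$$

**Remark 4.** Convexity of the loss was used only for (7), and the proof of (9) does not use (7). So the test is safe for every global minimizer of (1) as soon as the gradients $\nabla f_i$ are $1/\gamma$-Lipschitz, whether or not the $f_i$ are convex. Without convexity, we do not claim that the radius can be made small.

Along the iterates $B_k$ of a solver, the test is applied in [6] with the center

$$\Theta_k=s_kT_k,\qquad T_k=-G(XB_k)/\lambda,\qquad s_k=\frac{1}{\max\big(1,\max_j\|x^{(j)\top}T_k\|_2\big)},\tag{10}$$

which lies in $\Delta_X$. The companion results [6, Propositions 1 and 2] take the following form, proved in Section A.1.

**Proposition 1.** *In the setting of Section 2.1, if $B_k\to\widehat B$, then $\Theta_k\to\widehat\Theta$. If in addition $L$ is bounded below, then $\hat r_\lambda(B_k,\Theta_k)\to0$, and for all large $k$ the test* (9) *at $(B_k,\Theta_k)$ discards exactly the indices outside $\mathcal E_\lambda=\{j\in[p]:\|x^{(j)\top}\widehat\Theta\|_2=1\}$.*

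## 3 Special cases

The losses below are non-negative, so (1) has a solution and all of Proposition 1 applies.

### 3.1 Lasso and multi-task regression

Here $L(Z)=\frac12\|Y-Z\|_2^2$ and $\gamma=1$. The gradient step lands on $Y-\lambda\Theta$, which minimizes $L_\Theta$, and (5) is an equality. The chain (6) then accounts for all the slack in the theorem:

$$P_\lambda(B)-D_\lambda(\Theta)=\frac{\lambda^2}{2}\|\Theta-\widehat\Theta\|_2^2+\lambda\big(\Omega(\widehat B)-\langle\Theta,X\widehat B\rangle\big)+\big(P_\lambda(B)-P_\lambda(\widehat B)\big).$$

### 3.2 Binary logistic regression

For $f_i(z)=\log(1+e^z)-y_iz$ with $y_i\in\{0,1\}$, one has $0\le f_i''\le1/4$. The theorem applies with $\gamma=4$.

### 3.3 Multinomial logistic regression

Let $f_i(z)=\log\sum_ke^{z_k}-\langle Y_{i,:},z\rangle$, where $Y_{i,:}$ is the indicator vector of a class. The second derivative of $f_i$ in a direction $h$ is the variance of the entries of $h$ under the softmax weights. This is at most $(\max_kh_k-\min_kh_k)^2/4\le\|h\|_2^2/2$. So the value $\gamma=1$ used in [6] is valid, and so is $\gamma=2$, as is known from [1].

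**Remark 5.** Adding a constant to all the entries of a row of $Z$ leaves this loss unchanged. By (3), $D_\lambda(\Theta)=-\infty$ unless every row of $\Theta$ sums to zero. The domain of $D_\lambda$ thus has empty interior, and the gradient $\nabla D_\lambda$ used in [6] must be reinterpreted, or replaced by subgradients as in [12]. Section 2.3 needs no such adjustment.

## 4 Conclusion

The GAP Safe sphere follows from weak duality once a gradient step is taken from the optimal prediction $X\widehat B$. The argument uses the Lipschitz assumption directly, so the conjugate of the loss enters only through its definition. It also separates the roles of the two assumptions: smoothness makes the rule safe, and convexity makes the gap vanish at the optimum.

# Supplementary Material

## A Proofs

Nothing in this section is needed for Theorem 1.

### A.1 Convergence and variable identification (Proposition 1)

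*Proof.* By continuity $T_k\to\widehat\Theta$. Since $\widehat\Theta\in\Delta_X$, we get $s_k\to1$, and so $\Theta_k\to\widehat\Theta$.

Assume now that $L\ge m$ for some real $m$. We write $\Theta_k$ as a convex combination of $T_k$ and $0$, as is done for dual feasibility in [6, Remark 6] and [8]. This gives $L_{\Theta_k}=s_kL_{T_k}+(1-s_k)L$. The convex function $L_{T_k}$ has zero gradient at $XB_k$. By (3) and (7),

$$D_\lambda(\Theta_k)\ge s_kL_{T_k}(XB_k)+(1-s_k)m\ \longrightarrow\ L_{\widehat\Theta}(\widehat Z)=P_\lambda(\widehat B).$$

The gap is non-negative and $P_\lambda(B_k)\to P_\lambda(\widehat B)$, so the radius tends to zero.

For each of the finitely many $j$, the quantity tested in (9) therefore tends to $\|x^{(j)\top}\widehat\Theta\|_2\le1$, and by (8) it is never below this limit. It is thus eventually less than one if $j\notin\mathcal E_\lambda$, and never less than one if $j\in\mathcal E_\lambda$. □

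**Remark 6.** Proposition 2 of [6] is printed with $j\in\mathcal E_\lambda$ where its proof shows that $j\notin\mathcal E_\lambda$ is meant. It also states no lower bound on the loss, but some such assumption is needed. Take $q=1$, $X=I_2$, $\lambda=1$, $f_1(z)=(z-2)^2/2$ and $f_2(z)=z/2$. Then $\widehat B=(1,0)^\top$ and $\widehat\Theta=(1,-1/2)^\top$. For $B_k=(1-1/k,0)^\top$ we have $s_k<1$, so $L_{\Theta_k}$ is unbounded below in its second variable. The radius is infinite for every $k$, and the index $2\notin\mathcal E_\lambda$ is never discarded.

### A.2 When the primal infimum is not attained

If $D_\lambda=-\infty$ on all of $\Delta_X$, the radius in (8) is infinite and there is nothing to prove. The remaining case follows from Section 2.3 by a limit.

**Proposition 2.** *Suppose that $D_\lambda(\Theta_0)>-\infty$ for some $\Theta_0\in\Delta_X$. Then* (2) *has a unique solution and* (8) *holds, whether or not* (1) *has a solution.*

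*Proof.* By weak duality $P_\lambda\ge D_\lambda(\Theta_0)$. So for $\epsilon>0$ the function $P_\lambda+\epsilon\lambda\Omega$ is coercive and has a minimizer. Section 2.3 applies unchanged to the norm $(1+\epsilon)\Omega$, whose feasible set in (4) is $(1+\epsilon)\Delta_X\supset\Delta_X$. By (6) and (7), there is $\widehat\Theta_\epsilon\in(1+\epsilon)\Delta_X$ such that

$$\forall\Theta\in\Delta_X,\qquad D_\lambda(\Theta)+\frac{\gamma\lambda^2}{2}\|\Theta-\widehat\Theta_\epsilon\|_2^2\le D_\lambda(\widehat\Theta_\epsilon)\le P_\lambda(0).$$

The choice $\Theta=\Theta_0$ shows that the points $\widehat\Theta_\epsilon$ are bounded. Along some sequence $\epsilon\to0$ they converge to a point $\widehat\Theta\in\Delta_X$. By (3), $D_\lambda$ is an infimum of continuous functions, hence upper semicontinuous. Passing to the limit and using weak duality, for all $\Theta\in\Delta_X$ and all $B$,

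$$D_\lambda(\Theta)+\frac{\gamma\lambda^2}{2}\|\Theta-\widehat\Theta\|_2^2\le D_\lambda(\widehat\Theta)\le P_\lambda(B).$$

Both claims follow. □
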